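# On the Price of Invariance for Evolution Strategies in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ESs) are usually invariant under all strictly increasing transformations of the objective function. Augmented Lagrangian constraint handling retains only the affine ones. We show that keeping the full invariance has an unavoidable cost.

We consider ESs that sample from Gaussian distributions and access the objective only through comparisons within an iteration. Their memory and their access to the constraints are unrestricted. Our lower bounds hold almost surely, for every $C^2$ problem in dimension $n$ and almost every linear perturbation of its objective. They concern runs whose search points converge to a KKT point with nonzero objective gradient and with fewer than $n$ active constraints, whose gradients are linearly independent.

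If the condition number of the sampling covariance is at most $\kappa$, the error at iteration $t$ is infinitely often of order at least $1/(t\sqrt\kappa)$, which excludes linear convergence. On linearly constrained convex quadratic functions, the resulting time of order $1/(\varepsilon\sqrt\kappa)$ to settle at precision $\varepsilon$ is optimal. For the default covariance update of CMA-ES and at most $n/2$ active constraints, the convergence rate per evaluation is $O(\ln n/n^2)$, whereas affine invariance permits $\Omega(1/n)$ on the linearly constrained sphere.

We also prove that an ES that ignores additive constants in the objective, and is invariant under its scalings and under one non-affine increasing $C^1$ transformation, is already comparison-based. In this setting, affine invariance is therefore maximal among $C^1$ invariances compatible with linear convergence and bounded condition number.

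*Keywords:* constrained optimization, evolution strategies, invariance, lower bounds, augmented Lagrangian, CMA-ES

## 1. Introduction

Evolution strategies (ESs) minimize a black-box function by sampling Gaussian search points and ranking them. Since only ranks are used, an ES behaves identically on $f$ and on $\varphi\circ f$ for every strictly increasing $\varphi$. Without constraints, this invariance is compatible with fast convergence. Even with isotropic sampling, the $(1+1)$-ES converges linearly on smooth strongly convex functions [1].

We are interested here in the constrained problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Atamna, Auger and Hansen [6] analyze isotropic ESs that rank their search points on an augmented Lagrangian (AL). They observe that the AL destroys invariance under increasing transformations, and propose invariance under increasing affine transformations of $f$ and scalings of $g$ as a replacement. They then derive linear convergence from the assumed stability of a Markov chain.

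Their work raises a basic question. Is the invariance lost because of this particular technique, or is the loss necessary for linear convergence? If it is necessary, are the affine transformations the most that can be kept?

We answer these questions for ESs that evaluate $f$ at Gaussian search points and may use the constraints in any way. The lower bounds apply to $C^2$ problems, after a generic perturbation. They concern convergence to a *proper* KKT point: the active gradients are independent, there are fewer than $n$ of them, and $\nabla f\ne0$.

- If $f$ is used only through comparisons within an iteration, linear convergence at rate $\mathrm{CR}$ forces the condition number of the covariance matrix to have upper exponential growth rate at least $2\,\mathrm{CR}$. With condition number at most $\kappa$, the error is infinitely often of order at least $1/(t\sqrt\kappa)$ (Theorem 2). Both bounds are tight on linearly constrained convex quadratic functions, the second in terms of expected settling time (Theorem 5).
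- For such an ES with the covariance update of CMA-ES, the convergence rate is bounded in terms of the covariance learning rates (Theorem 3).
- Among $C^1$ transformations, and for ESs that ignore additive constants in $f$, nothing lies between affine invariance and full invariance (Theorem 1). Hence the invariance in $f$ proposed in [6] is maximal (Corollary 1).
- An isotropic ES that sees a constraint with nonzero multiplier only through ranks and feasibility cannot have its error and its step-size converge linearly at a common rate (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 treats invariance, Section 5 gives the lower bounds, and Section 6 shows their tightness. We conclude in Section 7. The proofs are collected in Appendix A.

### Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $e_j$ for the $j$th coordinate vector, and $\mathrm I$ for the identity matrix. For a positive definite matrix $C$, $\lambda_{\max}(C)$ is its largest eigenvalue and $\operatorname{cond}(C)$ its condition number. The order on symmetric matrices is $\preceq$. Functions $\mathbb R\to\mathbb R$ act on vectors entrywise. "Almost every" refers to Lebesgue measure.

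## 2. Invariant Constraint Handling: Overview and Related Work

Several popular techniques use $f$ only through comparisons, among them feasibility rules [9] and stochastic ranking [18]. Theoretical studies of ESs with such techniques have mostly treated one algorithm at a time. On a linear function with a linear constraint, particular step-size rules can converge prematurely when infeasible points are discarded or resampled [3, 8]. These results leave open whether a better rule would succeed.

Other techniques change the sampling. Arnold and Hansen [4] shrink the covariance matrix along estimated constraint normals. Sakamoto and Akimoto [19] obtain invariance under increasing transformations for explicit constraints, and evaluate $f$ at repaired points. The AL approach [5, 6] needs neither device, but uses the values of $f$.

General lower bounds for comparison-based algorithms rest on counting the possible rankings [20]. They exclude superlinear convergence, but not linear convergence. We combine finite branching with a different obstruction. Near a constrained optimum $f$ is almost linear, and locating the optimum requires learning the direction of its gradient. With well-conditioned samples, this resembles *passive* learning of a halfspace, whose error is of order $1/t$ [16]. Exponential rates require selecting examples close to the separating hyperplane [7, 10]. We borrow this idea, and the algorithm of Theorem 5 follows the margin-based sampling of [7]. Gradient directions are also estimated from comparisons in [15].

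Theorem 1 is in the spirit of the Alper–Narens theorem of measurement theory [2, 17], which finds no finitely unique homogeneous scale type between interval and ordinal scales. We need a different statement and prove it directly.

To our knowledge, no earlier published lower bound excludes linear convergence for all comparison-based constraint handling techniques at once.

## 3. Algorithmic Framework

### 3.1. A General Evolution Strategy

An ES has a state $s_t$ in a measurable space $\Omega$. The state determines, measurably, a mean $X_t\in\mathbb R^n$, a step-size $\sigma_t>0$ and a positive definite matrix $C_t$. The initial state $s_0$ is fixed. Iteration $t\ge0$ is described by two conditions, which we assume throughout.

**A1** There is a fixed finite set $B\subset\mathbb R^\lambda$ with $0\in B$ and $B\neq\{0\}$. The search points are

$$X^b_{t+1}=X_t+\sigma_tC_t^{1/2}U_{t+1}b,\qquad b\in B,$$

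where the $U_{t+1}=(U^1_{t+1},\dots,U^\lambda_{t+1})$ are independent $n\times\lambda$ matrices with independent standard normal entries.

**A2** With $y_{t+1}=(f(X^b_{t+1}))_{b\in B}$, the new state is

$$s_{t+1}=\mathcal F(s_t,U_{t+1},\xi_{t+1},y_{t+1}).$$

The $\xi_t$ are auxiliary i.i.d. random variables, independent of the $U_t$. The measurable map $\mathcal F$ may depend on the whole function $g$.

We call $(U_t,\xi_t)_{t\ge1}$ the *inputs*. The ES is *comparison-based* if $\mathcal F$ depends on $y$ only through its ranking, that is, the signs of the differences $y_b-y_{b'}$. The state may record all past inputs and rankings.

Let $B$ consist of $0$, the coordinate vectors, and all permutations of the vector of recombination weights. The search points then include the current mean, the offspring, and every possible new mean. This covers the $(\mu/\mu_{\rm w},\lambda)$-ES and the $(1+\lambda)$-ES. With feasibility rules or stochastic ranking, these are comparison-based. The framework also covers Algorithm 1 of [6], which uses the values of $f$.

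### 3.2. Case Study: Covariance Matrix Adaptation

For Theorem 3 we restrict the update of $C_t$. The updates of $X_t$ and $\sigma_t$ remain arbitrary.

**A3** There are constants $0\le c_1\le\eta$ and $0<c_c\le1$, with $\eta(1+n\lambda)\le1/2$, such that

$$\begin{aligned}
p_{t+1}&=(1-c_c)p_t+\sqrt{c_c(2-c_c)}\;C_t^{1/2}U_{t+1}v_t,\\
C_{t+1}&=(1+\alpha_t)C_t+\beta_t\,p_{t+1}p_{t+1}^\top+\sum_{i=1}^\lambda\beta^i_t\,C_t^{1/2}U^i_{t+1}(U^i_{t+1})^\top C_t^{1/2}.
\end{aligned}$$

The coefficients may be chosen after the ranking is seen, subject to

$$\|v_t\|\le1,\qquad|\alpha_t|\le\eta,\qquad0\le\beta_t\le c_1,\qquad-\eta n/\|U^i_{t+1}\|^2\le\beta^i_t\le\eta .$$

The update of CMA-ES [13], including cumulation and negative weights, has this form with $\eta=c_1+c_\mu$, whichever rule assigns the weights to the offspring. Its default parameters satisfy

$$\lambda=\Theta(\ln n),\qquad c_1=O(n^{-2}),\qquad\eta=O(n^{-2}\ln n),\qquad 1/c_c=O(n), \tag{2}$$

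so A3 holds for large $n$.

## 4. Invariance to Transformations of the Objective Function

As in [6], invariance may involve a change of the state.

**Definition 1.** Let $\varphi:\mathbb R\to\mathbb R$ be strictly increasing. An ES is *invariant under $\varphi$* if there is a bijection $T_\varphi$ of $\Omega$ that preserves $(X,\sigma,C)$ and satisfies

$$\mathcal F(T_\varphi s,u,\xi,\varphi(y))=T_\varphi\,\mathcal F(s,u,\xi,y)\quad\text{for all }s,u,\xi,y .$$

The ES is *affine-invariant in $f$* if it is invariant under all maps $y\mapsto\alpha y+a$ with $\alpha>0$, and $T_\varphi$ is the identity when $\alpha=1$.

The last condition says that additive constants are ignored. Some such condition is needed, since otherwise a state could simply carry the transformation to be undone. Algorithm 1 of [6] is affine-invariant in $f$: the map $T_\varphi$ multiplies the Lagrange and penalty factors by $\alpha$ and does not involve $a$ [6, Proposition 1].

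**Theorem 1.** *Suppose that an ES is affine-invariant in $f$ and is also invariant under one strictly increasing, continuously differentiable, non-affine function $\varphi:\mathbb R\to\mathbb R$. Then it is comparison-based.*

For instance, additional invariance under $y\mapsto y^3$ or $y\mapsto e^y$ is enough. The proof (Appendix A.1) conjugates the translations by $\varphi$ and by affine maps. The resulting flows are invisible to the ES and connect any two vectors of values with the same ranking.

## 5. Invariance versus Linear Convergence

In this section we assume the following.

**A4** The functions $f$ and $g$ are twice continuously differentiable.

**Definition 2.** Let $\bar x$ be a Karush–Kuhn–Tucker (KKT) point of (1) with active set $I=\{i:g_i(\bar x)=0\}$. We call $\bar x$ *proper* if the gradients $\nabla g_i(\bar x)$, $i\in I$, are linearly independent, $d:=n-|I|\ge1$, and $\nabla f(\bar x)\ne0$.

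**Definition 3.** A run *converges* to $\bar x$ if $X^b_t\to\bar x$ for every $b\in B$. Its convergence rate is then

$$\mathrm{CR}=-\limsup_{t\to\infty}\tfrac1t\ln\|X_t-\bar x\| ,$$

and the convergence is *linear* if $\mathrm{CR}>0$.

An algorithm could have the solution of one given problem built in, so no lower bound holds for every single problem. We therefore consider the objectives

$$f_\theta(x)=f(x)+\theta^\top x,\qquad\theta\in\mathbb R^n .$$

The ES may be designed with full knowledge of $f$ and $g$, but it is the same for all $\theta$.

### 5.1. The General Lower Bound

**Theorem 2.** *Assume A4 and consider a comparison-based ES. For almost every $\theta$, the following holds almost surely. If the run on $(f_\theta,g)$ converges to a proper KKT point $\bar x$, then*

$$\limsup_{t\to\infty}\;\|X_t-\bar x\|\sum_{k=0}^t\sqrt{\operatorname{cond}(C_k)}\;\ge\;c, \tag{3}$$

*where $c>0$ depends only on $f,g,\theta,\bar x$ and $B$. If all $C_t$ are diagonal and no entry of $\nabla f_\theta(\bar x)$ vanishes, the sum in (3) can be replaced by $t+1$.*

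If $\operatorname{cond}(C_t)\le\kappa$ for all $t$, then (3) gives

$$\limsup_{t\to\infty}t\,\|X_t-\bar x\|\ge c/\sqrt\kappa .$$

In general, (3) implies

$$\limsup_{t\to\infty}\tfrac1t\ln\operatorname{cond}(C_t)\ge2\,\mathrm{CR}. \tag{4}$$

The last statement of the theorem shows that diagonal adaptation does not help when the gradient has no zero entry, however ill-conditioned the matrices become.

The proof is in Appendices A.2 and A.3. Its main point is that iteration $k$ distinguishes $\theta$ from the parameters within distance $\rho$ only with probability $O(\rho\sqrt{\operatorname{cond}(C_k)})$. Until this happens, the ES produces the same mean on problems whose solutions differ. The argument needs $\nabla f_\theta(\bar x)\neq0$, which is why it does not apply without constraints.

Theorems 1 and 2 combine into the maximality statement.

**Corollary 1.** *Assume A4. Consider an ES that is affine-invariant in $f$ and whose condition numbers $\operatorname{cond}(C_t)$ are bounded along each run. Suppose that, for a set of $\theta$ of positive measure, it converges linearly to a proper KKT point of $(f_\theta,g)$ with positive probability. Then the affine maps are the only strictly increasing $C^1$ transformations under which it is invariant.*

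The test problems of [6] belong to the following class.

**A5** The objective is quadratic with positive definite Hessian $H$. The constraints are $g(x)=Ax+g(0)$, where $A$ has rank $m$ and $1\le m\le n-1$. The solution $x_{\rm opt}$ of (1) satisfies $g(x_{\rm opt})=0$ and $\nabla f(x_{\rm opt})\ne0$.

On this class the perturbation can be moved to the starting point. Call an ES *translation-invariant* if translating $f$, $g$ and the initial mean by the same vector translates the run.

**Corollary 2.** *Assume A5 and consider a translation-invariant, comparison-based ES on the unperturbed problem. For almost every $X_0$, almost surely, if the run converges to $x_{\rm opt}$, then the left-hand side of (3) is positive.*

### 5.2. A Speed Limit for CMA-ES

By (4), a comparison-based ES can only converge as fast as it deforms its covariance matrix. CMA-ES deforms it slowly.

**Theorem 3.** *Assume A4 and consider a comparison-based ES that satisfies A3. For almost every $\theta$, almost surely, if the run on $(f_\theta,g)$ converges to a proper KKT point $\bar x$ with $n-d$ active constraints, then*

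$$\liminf_{t\to\infty}\frac1t\ln\|X_t-\bar x\|\;\ge\;-\lambda\Big(4\eta+\frac{c_1}{d\,c_c}\Big).$$

With the defaults (2), the convergence rate per offspring evaluation is therefore

$$O\Big(\frac{\ln n}{n^2}+\frac1{nd}\Big).$$

This is $O(\ln n/n^2)$ when at most $n/2$ constraints are active. A single active linear constraint on the sphere is enough to cause this slowdown. The proof (Appendix A.4) replaces the ball of indistinguishable parameters by an ellipsoid and bounds its volume.

### 5.3. Invariance to Transformations of a Constraint

We now exchange the roles of $f$ and $g_1$. Call an ES *comparison-based in $g_1$* if its transition may depend arbitrarily on $f,g_2,\dots,g_m$, but depends on $g_1$ only through two observations:

- the ranking of $(g_1(X^b_{t+1}))_{b\in B}$;
- the signs of $g_1(X^b_{t+1})$ for $b\ne0$.

**Theorem 4.** *Assume A4 and consider an ES with $C_t=\mathrm I$ that is comparison-based in $g_1$. Replace $g_1$ by $g_1(x)+\theta^\top x+a$. For almost every $(\theta,a)\in\mathbb R^{n+1}$, the following holds almost surely. Suppose that the run converges to a proper KKT point $\bar x$ at which this constraint has a nonzero multiplier, and that*

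$$\tfrac1t\ln\|X_t-\bar x\|\to-\mathrm{CR}<0,\qquad\tfrac1t\ln\sigma_t\to-\mathrm{CR}_\sigma ,$$

*with finite limits. Then $\mathrm{CR}_\sigma\ge2\,\mathrm{CR}$.*

The Markov chain analysis in [6, Theorem 2] yields $\mathrm{CR}_\sigma=\mathrm{CR}$. Linear convergence of that kind is thus impossible for these ESs. The proof is in Appendix A.5.

## 6. Tightness

Let $S_\varepsilon$ be the first time from which $\|X_t-x_{\rm opt}\|\le\varepsilon$ holds forever.

**Theorem 5.** *Fix $g$, and let $\mathcal Q$ be a compact set of quadratic polynomials such that $(f,g)$ satisfies A5 for every $f\in\mathcal Q$.*

*(a) There is a constant $K$ with the following property. For every $\kappa\in[1,\infty]$, some comparison-based ES with $B=\{-1,0,1\}$ and $\operatorname{cond}(C_t)\le\kappa$ converges almost surely to $x_{\rm opt}$ on every $f\in\mathcal Q$, and*

$$E\,S_\varepsilon\le K\Big(\ln\frac1\varepsilon+\frac1{\varepsilon\sqrt\kappa}\Big),\qquad0<\varepsilon\le\tfrac12 .$$

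*For $\kappa=\infty$, almost surely the convergence is linear and $\limsup_t\frac1t\ln\operatorname{cond}(C_t)\le2\,\mathrm{CR}$.*

*(b) Suppose that $\mathcal Q$ contains $f_\theta$ for some $f$ and all $\theta$ in a nonempty open set. Consider a comparison-based ES with $\operatorname{cond}(C_t)\le\kappa<\infty$ that converges almost surely to $x_{\rm opt}$ on each member of $\mathcal Q$. Then*

$$\liminf_{\varepsilon\to0}\;\varepsilon\,\sup_{\mathcal Q}E\,S_\varepsilon\ge c'/\sqrt\kappa ,$$

*where $c'>0$ depends only on $\mathcal Q$, $g$ and $B$.*

The proof is in Appendix A.6.

It remains to check that affine invariance does allow linear convergence with isotropic sampling. The result of [6] is conditional on stability, so we give an elementary unconditional example in Appendix A.7.

**Proposition 1.** *There is an ES with $C_t=\mathrm I$ and three evaluations of $f$ per iteration that is affine-invariant in $f$ and has the following property. On every problem satisfying A5, started with $g(X_0)=0$, it converges almost surely to $x_{\rm opt}$ with*

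$$\mathrm{CR}\ge\frac1{64\,n\operatorname{cond}(H)} .$$

Consider the sphere with a generic center and at most $n/2$ linear constraints, as in A5. There, this rate per evaluation exceeds that of the default CMA-ES by a factor $\Omega(n/\ln n)$, for every comparison-based constraint handling within A1–A2.

## 7. Discussion

Within our framework, three properties cannot hold together at a generic proper KKT point: invariance beyond affine transformations in the sense of Theorem 1, bounded condition number, and linear convergence. Any two of them are compatible on linearly constrained convex quadratic functions.

This gives a common reading of existing designs. AL methods [5, 6] give up invariance, and by Corollary 1 they give up no more of it in $f$ than necessary. The method of [4] gives up conditioning, with a dedicated learning rate of order $1/n$. Theorem 3 shows that the standard covariance update is too slow to reach a convergence rate of that order.

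Our results have three limitations.

- Condition A1 excludes evaluating $f$ at repaired points, as in [19], and comparing new points with an archive other than the current mean.
- The bounds are asymptotic and concern runs whose search points converge. We have not optimized the dependence on $n$ in Theorems 2 and 5.
- Theorem 1 assumes that the additional transformation is continuously differentiable.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Write $y\sim y'$ if $\mathcal F(s,u,\xi,y)=\mathcal F(s,u,\xi,y')$ for all $s,u,\xi$. Let $\mathcal S$ be the semigroup generated by $\varphi$ and the increasing affine maps. The ES is invariant under every $\chi\in\mathcal S$, and $T_\chi$ is a bijection. Hence

$$y\sim y'\iff\chi(y)\sim\chi(y'),\qquad\text{and}\qquad y\sim y+a\quad(a\in\mathbb R). \tag{A.1}$$

Fix a ranking of $B$ with $k$ distinct levels. The vectors with this ranking are parametrized by the connected open set $Z=\{z\in\mathbb R^k:z_1<\dots<z_k\}$. It suffices to show that every equivalence class in $Z$ is open.

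Fix $z\in Z$, and let $\chi\in\mathcal S$ satisfy $\chi'(z_j)>0$ for all $j$. The map $(a,z')\mapsto\chi^{-1}(\chi(z')+a)$ is defined and $C^1$ near $(0,z)$. By (A.1), its value is equivalent to $z'$. Its derivative in $a$ at $(0,z)$ is $(1/\chi'(z_j))_j$.

If these derivatives span $\mathbb R^k$ as $\chi$ varies, we compose $k$ such maps with independent derivatives. The inverse function theorem then shows that the class of $z$ contains a neighborhood of $z$.

Suppose that they do not span. Then some $c\in\mathbb R^k\setminus\{0\}$ satisfies

$$\sum_jc_j/\chi'(z_j)=0\quad\text{for all such }\chi . \tag{A.2}$$

*Claim.* If $\chi\in\mathcal S$ and $\chi'>0$ on an open interval, then $v=1/\chi'$ is a polynomial on that interval.

Apply (A.2) to $\chi(\alpha\,\cdot+\beta)$. This gives $\sum_jc_jv(\alpha z_j+\beta)=0$ whenever $\alpha>0$ and all arguments lie in the interval. A mollification $v_\epsilon$ of $v$ satisfies the same identity on a slightly smaller interval. By the Vandermonde determinant, there is $0\le p\le k-1$ with $\sum_jc_jz_j^p\ne0$. Differentiating $p$ times in $\alpha$ and letting $\alpha\downarrow0$ gives $v_\epsilon^{(p)}=0$. Thus $v$ is a locally uniform limit of polynomials of degree less than $p$, which proves the claim.

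Apply the claim to $\varphi$ on a connected component of the nonempty open set $\{\varphi'>0\}$. There $\varphi'=1/P$ for a polynomial $P$. At a finite endpoint $\varphi'$ would vanish, whereas $1/P$ cannot tend to zero. The component is therefore $\mathbb R$. Since $P$ is positive and not constant, its degree $D$ is at least $2$. Consequently $\varphi$ has a finite limit $\varphi_\infty$ at $+\infty$.

Next apply the claim to $x\mapsto\varphi(\varphi(x)+\beta)$. It shows that $P(\varphi(x)+\beta)P(x)$ is a polynomial in $x$ for each $\beta$. The translates of $P$ span all polynomials of degree at most $D$, so $(\varphi_\infty-\varphi)P$ is a polynomial. It is positive on $\mathbb R$. On the other hand, as $x\to+\infty$,

$$(\varphi_\infty-\varphi(x))P(x)=P(x)\int_x^\infty\frac{du}{P(u)}=\frac{x}{D-1}\,(1+o(1)).$$

This polynomial therefore has degree one and changes sign, a contradiction. ∎

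### A.2. Localization and Three Lemmas

Let $x_0$ be a proper KKT point of $(f_{\theta_0},g)$ with active set $I$. Put

$$J=\{j:\partial_jf_{\theta_0}(x_0)\ne0\}\ne\emptyset,\qquad G(x)=\operatorname{span}\{\nabla g_i(x):i\in I\}.$$

Let $W$ be any linear complement of $G(x_0)$, so that $\dim W=d$. There are open balls $N\ni x_0$ and $\Theta\ni\theta_0$, and constants $c_0,L>0$, with the following two properties.

(i) For all $x,x'\in N$, $\theta\in\Theta$, $j\in J$ and distinct $b,b'\in B$, with $\zeta=(b-b')/\|b-b'\|$,

$$\big|(\zeta^\top b)\,\partial_jf_\theta(x)-(\zeta^\top b')\,\partial_jf_\theta(x')\big|\ge c_0 .$$

(ii) The projection $\Pi(x)$ onto $W$ along $G(x)$ is defined on $N$. For every $\theta_1\in\Theta$, the map $\Psi(x)=-\Pi(x)(\nabla f(x)+\theta_1)$ is $L$-Lipschitz on $N$.

Property (i) holds by continuity, because at the center its left-hand side equals $\|b-b'\|\,|\partial_jf_{\theta_0}(x_0)|$. Property (ii) follows from A4 and the independence of the active gradients.

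We call these data a *chart*. A chart depends on the ES only through $B$. For each $(I,J)$, the pairs $(\theta,\bar x)$ where $\bar x$ is a proper KKT point with these index sets are covered by countably many sets $\Theta\times N$ from charts with the same index sets. It therefore suffices to prove Theorems 2 and 3 in one chart.

By Fubini's theorem we may also fix $\theta_1\in\Theta$ and a box $Q\subset W$ with $\theta_1+Q\subset\Theta$, and consider only $\theta=\theta_1+\tau$ with $\tau\in Q$. From now on, $\tau$ is uniform on $Q$ and independent of the inputs. Let $\mathcal G_t$ be the σ-algebra generated by $\tau$ and the inputs with index at most $t$.

Let $\mathcal C$ be the event that the run converges to some $\bar x\in N$ with $\nabla f_\theta(\bar x)\in G(\bar x)$. On $\mathcal C$ we have $\tau=\Psi(\bar x)$. Hence, for all large $t$,

$$X_t\in N\quad\text{and}\quad\|\tau-\Psi(X_t)\|\le L\|X_t-\bar x\| . \tag{A.3}$$

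Define

$$a_t=\min_{j\in J}\sqrt{e_j^\top C_t^{-1}e_j},\qquad\nu_t=a_t\sqrt{\lambda_{\max}(C_t)} .$$

Then $1\le\nu_t\le\sqrt{\operatorname{cond}(C_t)}$. Moreover $\nu_t=1$ if $C_t$ is diagonal and $J=\{1,\dots,n\}$. The *margin* of iteration $t$ is

$$M_t=\min_{b\ne b'}\frac{a_t\,|f_\theta(X^b_{t+1})-f_\theta(X^{b'}_{t+1})|}{\sigma_t\|U_{t+1}\|\,\|b-b'\|}.$$

Let $\mathcal I_t$ be the event that all search points of iteration $t$ lie in $N$.

**Lemma 1.**

*(a) Almost surely, $M_t>0$ for all $t$.*

*(b) There is a constant $K$, depending only on the chart, $n$ and $B$, such that $\Pr(\mathcal I_t\cap\{M_t\le r\}\mid\mathcal G_t)\le Kr$ for every $\mathcal G_t$-measurable $r\geq0$.*

*(c) If $\delta\in W$ and $a_k\|C_k^{1/2}\delta\|<M_k$ for all $k<t$, then, with the same inputs, $\tau+\delta$ and $\tau$ produce the same rankings in iterations $0,\dots,t-1$.*

*Proof.* (a) Given the first $t$ inputs, only finitely many states $s_t$ can occur as $\tau$ varies, because there are finitely many rankings. Almost surely, for each of these states, no difference $X^b_{t+1}-X^{b'}_{t+1}$ with $b\neq b'$ is orthogonal to $W$. A tie then confines $\tau$ to finitely many hyperplanes of $W$.

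(b) We omit time indices. Fix $b\ne b'$, let $j$ attain the minimum defining $a$, and put $v=C^{-1/2}e_j/a$, a unit vector. Write $U=Zv\zeta^\top+U'$, where $Z=v^\top U\zeta$ is standard normal and independent of $U'$. For every $b''\in B$,

$$X^{b''}=X+\sigma C^{1/2}U'b''+Z\,\frac\sigma a\,(\zeta^\top b'')\,e_j .$$

Condition on $U'$. Since $N$ is convex, $\mathcal I_t$ restricts $Z$ to an interval. On this interval, (i) shows that $\Delta=f_\theta(X^b)-f_\theta(X^{b'})$ is monotone in $Z$, with $|d\Delta/dZ|\ge c_0\sigma/a$.

For an integer $i\ge0$ and $i\le|Z|<i+1$, we have $\|U\|\le\|U'\|+i+1$, and the density of $Z$ is at most $e^{-i^2/2}$. The conditional probability that $\mathcal I_t$ holds and $|\Delta|\le r(\sigma/a)\|U\|\|b-b'\|$ is thus at most

$$\sum_{i\ge0}e^{-i^2/2}\,\frac{2r\|b-b'\|(\|U'\|+i+1)}{c_0}.$$

Take the expectation over $U'$, using $E\|U'\|\le\sqrt{n\lambda}$, and sum over the pairs $b\ne b'$.

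(c) Suppose that the two runs have the same state at time $k$. Their differences of objective values then differ by

$$|\delta^\top(X^b_{k+1}-X^{b'}_{k+1})|\le\sigma_k\|C_k^{1/2}\delta\|\,\|U_{k+1}\|\,\|b-b'\| .$$

By the definition of $M_k$, no sign changes. The rankings, and hence the next states, agree. Induction on $k$ concludes. ∎

Let $t^*$ be a bounded random time such that $\{t^*=t\}$ is determined by $s_0,\dots,s_t$. For fixed inputs, partition $Q$ into finitely many *cells* according to the sequence of rankings in the iterations before $t^*$. The mean $X_{t^*}$ is constant on each cell. Let $R_{t^*}$ be the radius of a $d$-dimensional ball with the same volume as the cell of $\tau$.

**Lemma 2.** *For $\beta>0$, conditionally on all inputs, the event*

$$\{X_{t^*}\in N,\ \|\tau-\Psi(X_{t^*})\|\le\beta R_{t^*}\}$$

*has probability at most $\beta^d$.*

*Proof.* Within one cell, the event confines $\tau$ to a fixed ball whose volume is $\beta^d$ times that of the cell. Sum over the cells. ∎

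For $\ell>0$ let $t(\ell)=\min\{t:\nu_0+\dots+\nu_t>\ell\}$. Then $t(\ell)\le\ell$, and $t(\ell)\to\infty$ as $\ell\to\infty$. Put $c=1/(16KL)$.

**Lemma 3.** *If an event $\mathcal A$ of positive probability depends only on finitely many inputs, then*

$$\limsup_{\ell\to\infty}\;\Pr\big(\mathcal C\cap\{\|X_{t(\ell)}-\bar x\|\le c/\ell\}\;\big|\;\mathcal A\big)\le\tfrac12 .$$

*Proof.* All probabilities are conditional on $\mathcal A$. Choose $t_1$ with $\mathcal A\in\mathcal G_{t_1}$, and let $\mathcal C_{t_1}=\mathcal C\cap\bigcap_{t\ge t_1}\mathcal I_t$. These events increase to $\mathcal C$ with $t_1$, so it suffices to prove the bound with $\mathcal C_{t_1}$ in place of $\mathcal C$.

Put $\rho=1/(4K\ell)$. The event $\{t<t(\ell)\}$ belongs to $\mathcal G_t$. By Lemma 1(b), the probability that $\mathcal I_t\cap\{M_t\le\rho\nu_t\}$ occurs for some $t_1\le t<t(\ell)$ is at most

$$K\rho\;E\sum_{t<t(\ell)}\nu_t\le K\rho\ell=\tfrac14 .$$

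With probability tending to one as $\ell\to\infty$, we have $M_t>\rho\nu_t$ for all $t<t_1$ by Lemma 1(a), and the ball of radius $\rho$ around $\tau$ in $W$ lies in $Q$.

Now $a_t\|C_t^{1/2}\delta\|\le\nu_t\|\delta\|$. Lemma 1(c) thus gives $R_{t(\ell)}\ge\rho$ on $\mathcal C_{t_1}$, outside an event of probability at most $1/4+o(1)$. Also, (A.3) holds at time $t(\ell)$ on $\mathcal C$, outside an event of probability $o(1)$.

When both hold, $\|X_{t(\ell)}-\bar x\|\le c/\ell$ implies

$$\|\tau-\Psi(X_{t(\ell)})\|\le Lc/\ell=\rho/4\le R_{t(\ell)}/4 .$$

By Lemma 2 this has probability at most $1/4$. ∎

### A.3. Proofs of Theorem 2 and Its Corollaries

*Theorem 2.* Let

$$\mathcal E=\mathcal C\cap\Big\{\limsup_t\,(\nu_0+\dots+\nu_t)\|X_t-\bar x\|<c\Big\}.$$

On $\mathcal E$, the event of Lemma 3 occurs for all large $\ell$. Fatou's lemma gives $\Pr(\mathcal E\mid\mathcal A)\le1/2$.

The constant $c$ does not depend on the box, so the same bound holds for every sub-box $Q'$ of $Q$. Thus

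$$\Pr(\mathcal E\cap\mathcal R)\le\tfrac12\Pr(\mathcal R)$$

for all events $\mathcal R=\{\tau\in Q'\}\cap\mathcal A$. Finite disjoint unions of these events form an algebra that generates the σ-algebra of $\tau$ and the inputs. By the monotone class theorem, the inequality holds for every event $\mathcal R$. Taking $\mathcal R=\mathcal E$ gives $\Pr(\mathcal E)=0$. Both statements of the theorem now follow from the bounds on $\nu_t$. ∎

*Corollary 1.* One further invariance would make the ES comparison-based by Theorem 1. With bounded condition numbers, (3) then excludes linear convergence for almost every $\theta$. ∎

*Corollary 2.* For $v\in\ker A$ we have $g(\cdot-v)=g$, and $f(\cdot-v)$ equals $f_{-Hv}$ up to a constant. The run on $f$ from $X_0-v$ is therefore a translate of the run on $f_{-Hv}$ from $X_0$.

Since $H$ is positive definite, $W=H\ker A$ is a complement of $(\ker A)^\perp$. The proof above applies to every slice $\theta_1+W$, in particular to $W$ itself. So for every $X_0$, the conclusion holds from $X_0-v$ for almost every $v\in\ker A$. Fubini's theorem concludes. ∎

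### A.4. Proof of Theorem 3

We work in a chart, as in Appendix A.2.

*Step 1: growth of $a_t$.* Let $\hat U^i=U^i_{t+1}/\|U^i_{t+1}\|$ and

$$S=\eta\,\mathrm I+\eta n\sum_i\hat U^i(\hat U^i)^\top .$$

By A3, $S\preceq\mathrm I/2$ and $C_{t+1}\succeq C_t^{1/2}(\mathrm I-S)C_t^{1/2}$. Also $(\mathrm I-S)^{-1}\preceq\mathrm I+2S$ and $E\,S=\eta(1+\lambda)\mathrm I$. Hence

$$E(C_{t+1}^{-1}\mid\mathcal G_t)\preceq\big(1+2\eta(1+\lambda)\big)C_t^{-1}.$$

Put $\bar a_t=\max_{k\le t}a_k$. Markov's inequality and the Borel–Cantelli lemma give, almost surely,

$$\limsup_t\tfrac1t\ln\bar a_t\le\eta(1+\lambda). \tag{A.4}$$

*Step 2: growth of $C_t$ on $W$.* Let the columns of the $n\times d$ matrix $V$ be an orthonormal basis of $W$. Define $D_0=V^\top C_0V$ and

$$D_{t+1}=(1+\eta)D_t+c_1V^\top p_{t+1}p_{t+1}^\top V+\eta\,V^\top C_t^{1/2}U_{t+1}U_{t+1}^\top C_t^{1/2}V .$$

The sequence $D_t$ is increasing, and $V^\top C_tV\preceq D_t$ by induction. Thus $\Gamma_t=D_t^{-1/2}V^\top C_t^{1/2}$ satisfies $\Gamma_t\Gamma_t^\top\preceq\mathrm I$.

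Put $q_{t+1}=\|D_t^{-1/2}V^\top p_{t+1}\|^2$ and $q_0=\|D_0^{-1/2}V^\top p_0\|^2$. Concavity of $\ln\det$ gives

$$\ln\det D_{t+1}-\ln\det D_t\le\eta d+c_1q_{t+1}+\eta\|\Gamma_tU_{t+1}\|^2 . \tag{A.5}$$

The vector $z=D_t^{-1/2}V^\top p_t$ satisfies $\|z\|^2\le q_t$. Let $\hat z$ be the unit vector in the direction of $\Gamma_t^\top z$, or $e_1$ if that vector is zero. Put $\chi_t=\|U_{t+1}^\top\hat z\|$. Expanding the recursion for $p_{t+1}$ and using $\|v_t\|\le1$, we get

$$\begin{aligned}
q_{t+1}&\le(1-c_c)^2q_t+2(1-c_c)\sqrt{2c_cq_t}\,\chi_t+2c_c\|\Gamma_tU_{t+1}\|^2\\
&\le(1-c_c)q_t+2\chi_t^2+2c_c\|\Gamma_tU_{t+1}\|^2 .
\end{aligned}$$

Given $\mathcal G_t$, the variables $\chi_t^2$ and $\|\Gamma_tU_{t+1}\|^2$ have means $\lambda$ and at most $\lambda d$, respectively. Their second moments are uniformly bounded. Averages of martingale differences with uniformly bounded second moments tend to zero almost surely [12]. Summing the last inequality therefore gives

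$$\limsup_t\frac1t\sum_{k=1}^tq_k\le\frac{2\lambda}{c_c}+2\lambda d .$$

With (A.5), almost surely,

$$\limsup_t\frac{\ln\det D_t}{2dt}\le\frac{\eta(1+\lambda)}2+c_1\lambda+\frac{c_1\lambda}{d\,c_c}. \tag{A.6}$$

*Step 3: volume of the cell.* By Lemma 1(a), Lemma 1(b) and the Borel–Cantelli lemma, almost surely on $\mathcal C$ there is a random $\epsilon>0$ with $M_k\ge\epsilon(k+1)^{-2}$ for all $k$.

For $k<t$ and $w\in\mathbb R^d$ we have $a_k\|C_k^{1/2}Vw\|\le\bar a_t\|D_t^{1/2}w\|$. The ellipsoid

$$\{\tau+Vw:\ \bar a_t\|D_t^{1/2}w\|<\epsilon t^{-2}\}$$

shrinks to $\tau$, so it lies in $Q$ for large $t$. By Lemma 1(c) it then lies in the cell of $\tau$ for $t^*=t$. Thus

$$R_t\ge\epsilon\,t^{-2}\,\bar a_t^{-1}(\det D_t)^{-1/(2d)} .$$

Apply Lemma 2 with $\beta=t^{-2}$, the Borel–Cantelli lemma and (A.3). Almost surely on $\mathcal C$, we obtain $L\|X_t-\bar x\|>t^{-2}R_t$ for all large $t$.

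It remains to add (A.4) and (A.6), and to note that $\frac32\eta(1+\lambda)+c_1\lambda\le4\eta\lambda$. ∎

### A.5. Proof of Theorem 4

Write $\tilde g(x)=g_1(x)+\theta^\top x+a$. At the KKT points considered, the multiplier of $\tilde g$ is nonzero. Hence $\nabla f$ and the $\nabla g_i$, $i\in I\setminus\{1\}$, are linearly independent, and their span contains the nonzero vector $\nabla\tilde g$.

We build charts as in Appendix A.2, with $g_1$ in place of $f$ and with this span in place of $G(x)$. Let $(\tau,a)$ be uniform on a box in $W\times\mathbb R$, and include $a$ in $\mathcal G_t$. Statement (A.3) and parts (a) and (b) of Lemma 1 remain valid.

Parts (a) and (b) also hold with $\tilde g(X^b_{t+1})$, $b\ne0$, in place of a difference of values. For (a), a zero value confines $(\tau,a)$ to finitely many hyperplanes. For (b), take $b'=0$ and note that the proof uses only the derivative of $\Delta$ in $Z$.

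Almost surely $\ln\|U_t\|=o(t)$. By the Borel–Cantelli lemma, almost surely on $\mathcal C$, every quantity whose sign is observed in iteration $k$ is nonzero and has absolute value at least $\sigma_ke^{-o(k)}$.

Put $h=\max(\mathrm{CR}_\sigma-\mathrm{CR},0)$. For $\delta\in W$, replacing $(\tau,a)$ by $(\tau+\delta,\,a-\delta^\top\bar x)$ changes $\tilde g(X^b_{k+1})$ by at most

$$\|\delta\|\,\|X^b_{k+1}-\bar x\|\le\|\delta\|\,\sigma_ke^{hk+o(k)} .$$

There are therefore radii $\rho_t=e^{-ht-o(t)}$, tending to zero, such that all observations before time $t$ are unchanged when $\|\delta\|\le\rho_t$. Define the cells in $W\times\mathbb R$ by these observations. For large $t$, the projection onto $W$ of the cell of $(\tau,a)$ contains a ball of radius $\rho_t$.

Each cell is convex, because for given search points every observation is an affine condition on $(\tau,a)$. Let $v$ be the volume of the projection of a cell, and let $l$ be the supremum of the lengths of its fibers. The fiber length is a concave function on the projection, so the cell has volume at least $lv/(d+1)$. The part of the cell above a ball of volume $\beta^dv$ has volume at most $l\beta^dv$.

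Lemma 2 thus holds with the bound $(d+1)\beta^d$, where $R_t$ is now defined from the volume of the projection. As in Step 3 of Appendix A.4, we get $L\|X_t-\bar x\|>t^{-2}\rho_t$ for large $t$. Hence $0<\mathrm{CR}\le h$, which gives $\mathrm{CR}_\sigma\ge2\,\mathrm{CR}$. ∎

### A.6. Proof of Theorem 5

*(a) Outer iteration.* Let $P$ be the orthogonal projection onto $\ker A$. Fix $Z_0$ with $g(Z_0)=0$, and $r>0$ with $\|Z_0-x_{\rm opt}\|\le r$ for all $f\in\mathcal Q$.

By A5, $\nabla f$ does not vanish on $\{g=0\}$. Consider the points of this set within distance $r$ of $x_{\rm opt}$. On these points, uniformly in $f\in\mathcal Q$, the norm $\|\nabla f\|$ is bounded above and away from zero, and $\mathbf n=\nabla f/\|\nabla f\|$ is Lipschitz. Moreover $P\nabla f(x)=PHP(x-x_{\rm opt})$. Hence there are $h>0$ and $0<q_0<1$, independent of $f$, such that on these points

$$\|x-hP\mathbf n(x)-x_{\rm opt}\|\le q_0\|x-x_{\rm opt}\| .$$

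Put $q=(1+q_0)/2$ and $\epsilon_k=(q-q_0)rq^k/h$.

In stage $k$, the ES keeps its mean at $Z_k$ until it has found a unit vector $w_k$ with $\|w_k-\mathbf n(Z_k)\|\le\epsilon_k$. It then sets $Z_{k+1}=Z_k-hPw_k$. By induction, $\|Z_k-x_{\rm opt}\|\le rq^k$. By the Lipschitz property, there is a constant $K_1\ge1$ with

$$\|w_{k-1}-\mathbf n(Z_k)\|\le K_1\epsilon_k\qquad(k\ge1).$$

Since $f$ is quadratic, comparing $f(Z_k+\sigma u)$ with $f(Z_k-\sigma u)$ reveals the sign of $\mathbf n(Z_k)^\top u$. We take $\sigma_t=2^{-t}$, and our matrices will satisfy $\lambda_{\max}(C_t)=1$. The search points therefore converge almost surely whenever the means do.

*A finite family of tests.* Say that $u$ *separates* $v$ and $v'$ if $(u^\top v)(u^\top v')<0$. Distinct unit vectors $v,v'$ are separated by $v-v'$, and separation is an open condition. By compactness, for each $\gamma>0$ there are finitely many nonempty open sets $O_1,\dots,O_p\subset\mathbb R^n$ with the following property: any two unit vectors at distance at least $\gamma$ are separated by all elements of some $O_i$.

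Once each $O_i$ contains a sample, the observed signs thus determine an unknown unit vector to within $\gamma$. We use this directly, with $C_t=\mathrm I$ and $\gamma=\epsilon_k$, in the finitely many stages where $k=0$ or $K_1\epsilon_k>1/2$. Their total expected duration is a constant.

*Later stages.* Write $w=w_{k-1}$ and $\epsilon=\epsilon_k$. Then $\mathbf n(Z_k)$ is a positive multiple of $w+\epsilon z$, for some $z\perp w$ with $\|z\|\le2K_1$. Set

$$\vartheta=\max(\epsilon,\kappa^{-1/2}),\qquad C_t=\vartheta^2ww^\top+(\mathrm I-ww^\top),$$

so that $\operatorname{cond}(C_t)=\vartheta^{-2}\le\kappa$.

Decompose $U=U_0w+U_\perp$ and identify $w^\perp$ isometrically with $\mathbb R^{n-1}$. The comparison reveals the sign of $(1,z)^\top\tilde U$, where $\tilde U=(\vartheta U_0/\epsilon,\,U_\perp)$. Since $\vartheta\ge\epsilon$, the density of $\tilde U$ is everywhere at least $\epsilon/\vartheta$ times the standard normal density.

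Choose $\gamma$, depending only on $K_1$, such that for $z,z'$ in the ball of radius $2K_1$ with $\|z-z'\|\ge1$, the normalizations of $(1,z)$ and $(1,z')$ are at distance at least $\gamma$. Sample until $\tilde U$ has visited every $O_i$. Then choose the shortest $z'$ in this ball that no observed sign strictly contradicts. It satisfies $\|z-z'\|<1$.

Let $w_k$ be the normalization of $w+\epsilon z'$. Normalization is 1-Lipschitz on vectors of norm at least one, so $\|w_k-\mathbf n(Z_k)\|\le\epsilon$, as required.

The expected duration of stage $k$ is at most a constant times

$$\vartheta/\epsilon_k\le1+1/(\epsilon_k\sqrt\kappa).$$

Summing over the stages before the first $k$ with $rq^k\le\varepsilon$ gives the bound on $E\,S_\varepsilon$.

If $\kappa=\infty$, then $\tilde U$ is standard normal, and the later stages have i.i.d. durations with some finite mean $\bar t$. By the law of large numbers, $\mathrm{CR}\ge\ln(1/q)/\bar t$. Meanwhile $\operatorname{cond}(C_t)=\epsilon_k^{-2}$ grows at the exponential rate $2\ln(1/q)/\bar t$.

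*(b)* Take a chart centered at a parameter in the open set. Choose the box $Q$ so small that, for all $\tau\in Q$, we have $f_\theta\in\mathcal Q$ and $x_{\rm opt}\in N$. Then $\Pr(\mathcal C)=1$.

Apply Lemma 3 with $\ell=c/\varepsilon$. With probability at least $1/2-o(1)$ we have $\|X_{t(\ell)}-x_{\rm opt}\|>\varepsilon$, and then $S_\varepsilon\ge t(\ell)+1>\ell/\sqrt\kappa$. The supremum over $\mathcal Q$ is at least the average over $\tau$, so the claim holds with $c'=c/2$. ∎

### A.7. Proof of Proposition 1

The construction combines two known devices: curvature estimates from mirrored samples [11], and a randomized update of a gradient estimate [14].

Let $P$ be as above. The state is $(X,\sigma,w,\hat L)$. Here $w\in(\ker A)^\perp$ encodes an estimate of the Lagrange multipliers, and $\hat L\ge0$. Initially $w=0$ and $\hat L=0$.

Let $y_0=f(X)$, $y_\pm=f(X\pm\sigma U)$ and $u=U/\|U\|$. Put $h=1/(16\hat L)$ if $\hat L>0$, and $h=0$ otherwise. With

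$$\varrho=\frac{y_+-y_-}{2\sigma\|U\|}-w^\top u,$$

the update is

$$\begin{aligned}
X'&=X-h\varrho Pu,& w'&=w+\varrho(\mathrm I-P)u,\\
\sigma'&=\tfrac12(\sigma+\|X'-X\|),&\hat L'&=\max\Big(\hat L,\ \frac{y_++y_--2y_0}{\sigma^2\|U\|^2}\Big).
\end{aligned}$$

This ES is affine-invariant in $f$, with $T_\varphi$ multiplying $w$ and $\hat L$ by $\alpha$.

Let $L=\lambda_{\max}(H)$. Under A5 we have $\hat L'=\max(\hat L,u^\top Hu)$. After an almost surely finite stopping time, therefore, $L/2\le\hat L\le L$ holds forever. From then on $s:=hL\in[1/16,1/8]$.

Put $z=\nabla f(X)-w$, $z_T=Pz=P\nabla f(X)$, $z_N=z-z_T$ and $e=f(X)-f(x_{\rm opt})$. Then $\varrho=z^\top u$, and

$$z_N'=z_N-\varrho(\mathrm I-P)(u+hHPu),\qquad\|(\mathrm I-P)(u+hHPu)\|^2\le1+s^2 .$$

Since $E\,uu^\top=\mathrm I/n$, conditionally on the current state,

$$\begin{aligned}
n\,E(e'-e)&\le-h\|z_T\|^2+\tfrac12Lh^2\|z\|^2,\\
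n\,E(\|z_N'\|^2-\|z_N\|^2)&\le-2\|z_N\|^2+(1+s+s^2)\|z\|^2 .
\end{aligned}$$

For $\Phi=32Le+\|z_N\|^2$, these inequalities and $32s\ge2$ give

$$n\,E(\Phi'-\Phi)\le(-1+s+17s^2)\|z\|^2\le-\tfrac12\|z\|^2 .$$

The mean stays in $\{g=0\}$, where strong convexity gives $\Phi\le16\operatorname{cond}(H)\|z\|^2$. After the stopping time,

$$\Big(1-\frac1{32n\operatorname{cond}(H)}\Big)^{-t}\Phi_t$$

is thus a nonnegative supermartingale, conditionally on the past at that time. It is therefore almost surely bounded.

Since $\|X_t-x_{\rm opt}\|^2$ is at most a constant times $\Phi_t$, the stated rate follows. The step-size then also tends to zero geometrically, so the search points converge. ∎
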